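# The computational cost of skeleton summaries for Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior on directed acyclic graphs (DAGs) can be summarized by undirected skeletons, each representing all of its acyclic orientations. With $p$ variables, a most probable DAG and the probability of any given skeleton can be computed in time $2^{O(p)}$. We ask whether the best skeletons can be selected at the same cost, and determine the trade-off between time and quality. For each $\beta\in(0,1)$, a block-ranking algorithm finds a skeleton within a factor $(p!)^\beta$ of the largest probability in time $2^{O(p^{2-\beta})}$. Using that time per unit of optimal complexity, it also returns a summary that meets a prescribed mass target and is within the same factor of minimum complexity. Under the randomized Exponential Time Hypothesis, the exponent $2-\beta$ cannot be lowered for either task. Under the deterministic hypothesis, exact selection requires time $2^{\Omega(p^2)}$, matching enumeration. The lower bounds hold for BDeu posteriors computed from three-level data. To establish this, we show that such posteriors approximate every distribution that factorizes over parent sets, after adding $O(\sqrt p)$ variables.

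## 1 Introduction

Observational data often determine the adjacencies of a Bayesian network better than its edge directions. Li, Nguyen, and Lu (2026) exploit this by treating all DAGs with a common skeleton as one region. In their analysis of the Sachs data, one skeleton reaches a 95 percent mass target that otherwise requires 104 DAGs.

Let $R_G$ be the region of DAGs with skeleton $G$, and let its complexity $c_G$ be one plus the number of edges. For an omitted-mass tolerance $\epsilon$, their selection problem over sets $J$ of skeletons is

$$
C^*_\epsilon=\min_J\sum_{G\in J}c_G
\quad\text{subject to}\quad
\sum_{G\in J}\Pi(R_G\mid D)\ge 1-\epsilon. \tag{P}
$$

A closely related task is to find the *modal skeleton*, whose region has the largest posterior mass.

Grouping shortens the description, but what does it do to the cost of finding that description? Although there are $2^{\Theta(p^2)}$ DAGs, dynamic programming can maximize over them or sum over them in time $2^{O(p)}$. Skeleton selection combines the two operations, maximizing over adjacencies a sum over orientations. We show that the single-exponential running time does not survive this combination.

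The paper makes three contributions.

1. *A tight trade-off between time and quality.* Block ranking attains the factor $(p!)^\beta$ with time exponent $p^{2-\beta}$, and a matching lower bound holds for every $\beta\in(0,1)$. In particular, reporting the skeleton of the best DAG, which can lose a factor $p!$, is essentially optimal among single-exponential methods.
2. *Lower bounds for exact selection.* The modal skeleton and Problem (P) both require time $2^{\Theta(p^2)}$. With at most $d$ parents per vertex and polynomially many observations, the modal skeleton requires time $2^{\Omega(dp)}$. The best DAG in that setting takes time $2^pp^{O(d)}$.
3. *Realization of arbitrary local weights by data.* We construct data sets whose Bayesian Dirichlet equivalent uniform (BDeu) weights approximate prescribed local weights. The lower bounds therefore apply to the likelihood and prior used in the Sachs analysis.

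All lower bounds are conditional on the hypotheses stated in Section 2.2.

### 1.1 Related work

Single-exponential algorithms are known for an optimal DAG (Silander and Myllymäki, 2006), posterior probabilities of structural features (Koivisto and Sood, 2004; Tian and He, 2009), and exact sampling (Talvitie et al., 2019). They extend to listing the best DAGs (Tian et al., 2010) and the highest-scoring equivalence classes (Chen and Tian, 2014). The latter ranks a class by the score of one member. Li et al. (2026, Appendix C) compute the total weight of any partial or complete skeleton in time $2^{O(p)}$, but do not bound the number of regions needed by their search. We know of no earlier worst-case analysis of selection by total skeleton weight. Table 1 places the new bounds beside the known ones.

**Table 1.** Worst-case time without an in-degree restriction.

| Task | Time | Source |
|---|---|---|
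| Most probable DAG | $2^{O(p)}$ | Silander and Myllymäki (2006) |
| Mass of a given skeleton | $2^{O(p)}$ | Li et al. (2026) |
| Modal skeleton, or Problem (P) | $2^{\Theta(p^2)}$ | Theorem 4 |
| Modal skeleton within $(p!)^\beta$ | $2^{p^{2-\beta\pm o(1)}}$ | Theorems 2 and 3 |
| Problem (P) within $(p!)^\beta$, when $C^*_\epsilon\le p^2$ | $2^{p^{2-\beta\pm o(1)}}$ | Theorems 2 and 3 |

Existing hardness results for structure learning concern the score of one DAG (Chickering, 1996; Chickering et al., 2004), including when its skeleton is constrained (Grüttemeier and Komusiewicz, 2022). Maximizing a marginal probability is known to be hard for the values of variables in a given network (Park and Darwiche, 2004). Neither line of work excludes a $2^{O(p)}$ algorithm here.

Several of our tools have earlier sources. Block ranking combines bucket orders (Koivisto and Parviainen, 2010) with the enumeration principle of Lawler (1972). The exact lower bound encodes a crossword-like consistency problem, for which Gourvès et al. (2021) obtained a quadratic exponent, and groups constraints in the manner of Cygan et al. (2017). The approximation lower bound uses the probabilistically checkable proof (PCP) behind the independent-set trade-off of Chalermsook et al. (2013). It also uses accepting local views (Feige et al., 1996) and randomized amplification (Zuckerman, 1996). The new step is to make the orientations of one skeleton count sequences of accepted tests. Finally, the data construction works in the Möbius coordinates for score-equivalent criteria (Hemmecke et al., 2012).

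### 1.2 Organization of the paper

Section 2 specifies the posterior and states the realization result. Section 3 presents block ranking and the lower bounds, and Section 4 discusses them. Appendix A proves the main results using two constructions from Appendix B.

## 2 Skeleton summaries of network posteriors

### 2.1 Posterior target and regional constants

A *state* $\gamma$ is a DAG on a set $\mathcal N$ of $p$ vertices, with parent sets $P_i$. Nonnegative *local weights* give it weight $s(\gamma)=\prod_iw_i(P_i)$. Write

$$
Z_G=\sum_{\gamma\in R_G}s(\gamma),\qquad Z=\sum_GZ_G,\qquad Z_{\max}=\max_GZ_G,
$$

so that $\Pi(R_G\mid D)=Z_G/Z$. Rescaling all weights at one vertex leaves the posterior unchanged. A union of regions is *feasible* if it meets the constraint in (P). All DAGs are allowed unless an in-degree cap $d$ is stated.

The *partition tree* resolves the presence or absence of the $\binom p2$ pairs in a fixed order, and its leaves are the skeletons. The recursion of Li et al. (2026, equation (C.1)) evaluates $Z$, or any $Z_G$, in time $2^{O(p)}$.

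For $n$ observations of three-level variables, let $n_y$ count the rows with configuration $y$ on $S\subseteq\mathcal N$. The BDeu weights (Heckerman et al., 1995) are

$$
w_i(P)=\lambda^{|P|}\frac{f(P\cup\{i\})}{f(P)},\qquad
f(S)=\frac{\Gamma(\eta)}{\Gamma(\eta+n)}\prod_y\frac{\Gamma(\eta3^{-|S|}+n_y)}{\Gamma(\eta3^{-|S|})}. \tag{1}
$$

The equivalent sample size $\eta$ and the prior edge factor $\lambda$ are fixed positive rationals. The Sachs analysis uses $\eta=1$ and $\lambda=1/8$. We also fix a rational $\epsilon\in(0,1)$.

**Example 1 (The best DAG can have a poor skeleton).** Take $w_i(P)=\theta^{|P|}$ with $0<\theta<1$. The best DAG is empty, and its region has weight one. The complete skeleton has weight $p!\,\theta^{\binom p2}$, which tends to $p!$ as $\theta\uparrow1$. No larger loss is possible, because a skeleton has at most $p!$ acyclic orientations. ∎

### 2.2 Computational model

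Our algorithms receive the local weights as rationals with $p^{O(1)}$ bits. Our reductions produce a table of observation counts, and can also supply the rescaled weights (1) to any polynomial number of bits. Their gaps survive sufficiently fine rounding, so the lower bounds hold for either input format.

The Exponential Time Hypothesis (ETH) asserts that, for some $\delta_0>0$, satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $O(2^{\delta_0\nu})$ (Impagliazzo et al., 2001). Randomized ETH makes the same assertion for bounded-error randomized algorithms.

### 2.3 Which posteriors arise from data

BDeu gives equal weights to Markov-equivalent DAGs, so it cannot reproduce arbitrary local weights directly. A few extra variables remove this obstacle.

Given weights $w$ on a vertex set $V$, add the fewest new vertices, called *tags*, that allow distinct pairs of tags $\tau_i$ to be assigned to the vertices $i\in V$. There are then $p=|V|+O(\sqrt{|V|})$ vertices. Define the *tagged weights* by $\bar w_i(\tau_i\cup P)=w_i(P)$ for $i\in V$, by $\bar w_u(\varnothing)=1$ for each tag $u$, and by zero otherwise. Tagging adds the same $2|V|$ edges to every DAG of positive weight, so it preserves the nonzero regional constants.

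**Proposition 1 (Realization by data).** *Suppose (i) $L\ge1$ and every nonzero $w_i(P)$ lies in $[1,e^L]$; and (ii) $2\le d\le p-1$ and $w_i(P)=0$ whenever $|P|>d-2$. Put $Q=\min\{3^p,(3p)^{2d+2}\}$. There is a three-level data set with two properties.*

*(a) Its weights (1), after rescaling at each vertex, are numbers $\widetilde w_i(P)$ satisfying $|\widetilde w_i(P)-\bar w_i(P)|\le e^{-L}$ for all $i$ and all $|P|\le d$.*

*(b) Its size satisfies $\log n=O(L+\log Q)$, and its table of counts is computable in time polynomial in $L$ and $Q$.*

The proof is in Appendix B.1. Suppose the nonzero weights lie in $[1,e^{L_0}]$ with $L_0=p^{O(1)}$. Taking $d=p-1$ and $L\ge L_0$ gives

$$
\sum_\gamma|\widetilde s(\gamma)-\bar s(\gamma)|\le 2^{p^2}p\,(e^{L_0}+1)^p\,e^{-L}. \tag{2}
$$

Any prescribed total-variation error $2^{-p^{O(1)}}$ is therefore attainable with $\log n=p^{O(1)}$.

## 3 Block ranking and its limits

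Block ranking sums over orientations within small blocks and maximizes over the arrangement of those blocks. Larger blocks capture more of each regional constant and cost more to process.

### 3.1 Regional bounds from block orders

Fix a block size $1\le b\le p$. A *block order* $\mathcal B=(B_1,\ldots,B_T)$ is an ordered partition of $\mathcal N$ into $T=\lceil p/b\rceil$ blocks, all of size $b$ except possibly the last. The number of block orders is $\rho_b\le\min\{p!,T^p\}$. A DAG *respects* $\mathcal B$ if no edge points from a later block to an earlier one.

Let $Z_{G,\mathcal B}$ be the total weight of the DAGs in $R_G$ that respect $\mathcal B$. Every DAG respects some block order, obtained by cutting a topological order. Hence

$$
\underline Z_G:=\max_{\mathcal B}Z_{G,\mathcal B}\le Z_G\le\rho_b\,\underline Z_G. \tag{3}
$$

For disjoint sets $S$ and $B$, let $E$ be a set of pairs in $S\cup B$, each meeting $B$. Define $\phi(S,B,E)$ as the sum of $\prod_{i\in B}w_i(P_i)$ over the acyclic orientations of $E$ in which all edges meeting $S$ point into $B$. For a node $v$ of the partition tree, set $D_v(\varnothing)=1$ and

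$$
D_v(S)=\max_B\Bigl\{D_v(S\setminus B)\max_E\phi(S\setminus B,B,E)\Bigr\}. \tag{4}
$$

Here $S$ ranges over possible unions of initial blocks, $B$ over possible last blocks of $S$, and $E$ over edge sets consistent with the decisions at $v$. Appendix A.1 shows that $D_v(\mathcal N)$ is the largest $\underline Z_G$ among the leaves below $v$.

### 3.2 The algorithm and stopping rule

**Algorithm 1 (Block ranking).**

1. Compute $Z$ and initialize the frontier with the root.
2. Remove a frontier node $v$ maximizing $D_v(\mathcal N)$, breaking ties in favor of greater depth.
3. If $v$ is internal, evaluate (4) for its two children and add them to the frontier. If $v$ is a skeleton $G$, append it to the output and compute $Z_G$.
4. Stop when the output has total weight at least $(1-\epsilon)Z$. Otherwise return to step 2.

For $b=1$, skeletons are ranked by their best orientation. For $b=p$, they are ranked by their exact mass.

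### 3.3 Guarantees and scope

**Theorem 2 (Block-ranking guarantees).** *For arbitrary local weights with $Z>0$, Algorithm 1 has three properties.*

*(a) It uses time $2^{O(pb)}$ per listed skeleton.*

*(b) Its first skeleton satisfies $Z_G\ge Z_{\max}/\rho_b$.*

*(c) If some union of $k$ regions is feasible, it returns a feasible union of at most $\rho_bk$ regions. In particular, its complexity is at most $p^2\rho_bC^*_\epsilon$.*

Fix $\beta\in(0,1)$ and take $b=\lceil6p^{1-\beta}\rceil$. For large $p$,

$$
p^2\rho_b\le p^2(p^\beta/3)^p\le(p^\beta/e)^p\le(p!)^\beta .
$$

Block ranking thus approximates the modal skeleton within $(p!)^\beta$ in time $2^{O(p^{2-\beta})}$. It approximates Problem (P) within the same factor in time $2^{O(p^{2-\beta})}C^*_\epsilon$. The next theorem shows that this exponent is best possible.

**Theorem 3 (Optimality of the trade-off).** *Assume randomized ETH, and fix $\beta\in(0,1)$ and $\delta>0$. On BDeu posteriors with $\log n=p^{O(1)}$, no bounded-error algorithm accomplishes either task below.*

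*(a) Find $G$ with $Z_G\ge Z_{\max}/(p!)^\beta$ in time $2^{O(p^{2-\beta-\delta})}$.*

*(b) Find a feasible union of complexity at most $(p!)^\beta C^*_\epsilon$ in time $2^{O(p^{2-\beta-\delta})}(C^*_\epsilon)^{O(1)}$.*

Enumerating all skeletons and solving a knapsack problem gives exact answers in time $2^{O(p^2)}$. This is also optimal, by a deterministic reduction that needs no PCP.

**Theorem 4 (Exact selection).** *Assume ETH. There is a $\delta>0$ for which these statements hold on BDeu posteriors.*

*(a) A modal skeleton cannot be found in time $O(2^{\delta p^2})$, even when $n\le2^{O(p)}$.*

*(b) For every sufficiently large fixed in-degree cap $d$, a modal skeleton cannot be found in time $O(2^{\delta dp})$, even when $n\le p^{O(d)}$.*

*(c) Problem (P) cannot be solved in time $O(2^{\delta p^2})$, even when $\log n=p^{O(1)}$ and two skeletons suffice to meet the target.*

*Scope of the lower bounds.* Supplying exact regional constants on request would not help, since each costs only $2^{O(p)}$ to compute. The difficulty lies in deciding which regions to examine. The hard instances of (P) have very small decision margins, and the following observation shows that this is necessary.

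**Proposition 5 (Relaxed mass target).** *For $0<\zeta<1-\epsilon$, a union with mass at least $1-\epsilon-\zeta$ and complexity at most $C^*_\epsilon$ can be found in time $2^{O(p)}(C^*_\epsilon/\zeta)^{O(1)}$.*

Similarly, expanding nodes in order of mass finds the modal skeleton in time $2^{O(p)}Z/Z_{\max}$. A concentrated posterior, such as that of the Sachs data, is therefore easy to summarize.

## 4 Discussion

Grouping DAGs by skeleton can raise the mass of the best entry by a factor of $p!$. Theorems 2 and 3 determine the cost of securing each power of that gain. No single-exponential algorithm guarantees the factor $(p!)^{0.99}$, and the factor $\sqrt{p!}$ costs time $2^{p^{3/2\pm o(1)}}$. For applications, Proposition 5 supports allowing a small tolerance in the mass target when a complexity guarantee is required.

These are worst-case asymptotic results, and they make no prediction about typical data. The sample sizes in Theorem 3 and Theorem 4(c) are extremely large, although their count tables have size $2^{O(p)}$. Only Theorem 4(b) uses polynomial sample sizes.

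Two questions remain open. For fixed $d$, a factor $\log p$ separates the exponent in Theorem 4(b) from that of enumeration. We also do not know whether the Markov equivalence class of largest total mass can be found in time $2^{O(p)}$.

## Appendix A. Proofs of the main results

Each lower bound first constructs local weights with a gap in $Z_{\max}$. Proposition 1 transfers the gap to a BDeu posterior, and Lemma 6 in Appendix B.2 transfers it to Problem (P).

### A.1 Block-ranking guarantees

*Proof of Theorem 2.* Given $G$ and $\mathcal B$, let $E_t$ contain the edges of $G$ that meet $B_t$ and no later block. An orientation respecting $\mathcal B$ is acyclic exactly when it is acyclic within each block. Its parent sets in $B_t$ depend only on the orientation of $E_t$. Thus

$$
Z_{G,\mathcal B}=\prod_t\phi(B_1\cup\cdots\cup B_{t-1},B_t,E_t).
$$

The sets $E_t$ are chosen from disjoint collections of pairs, so they can be optimized separately subject to the decisions at $v$. Induction on the number of blocks shows that $D_v(\mathcal N)$ is the largest $\underline Z_G$ below $v$. Recursion (4) involves at most $3^p$ pairs $(S,B)$, at most $2^{pb}$ edge sets per pair, and at most $2^{b^2}$ orientations per edge set. It therefore takes time $2^{O(pb)}$.

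One child of each expanded node inherits its value. The tie rule consequently reaches a leaf after at most $\binom p2$ expansions, and leaves appear in nonincreasing order of $\underline Z_G$. This proves (a), and (3) gives (b).

For (c), let $J^*$ be a feasible set of $k$ skeletons. We may assume that there are at least $\rho_bk$ skeletons. Let $J$ contain the first $\rho_bk$ in the ranking. For $G\in J\setminus J^*$ and $G^*\in J^*\setminus J$,

$$
Z_G\ge\underline Z_G\ge\underline Z_{G^*}\ge Z_{G^*}/\rho_b .
$$

If $j=|J^*\setminus J|$, then $|J\setminus J^*|=\rho_bk-(k-j)\ge\rho_bj$. Hence $J$ has at least the weight of $J^*$ and is feasible. The complexity bound follows from $1\le c_G\le p^2$. ∎

### A.2 Optimality of the trade-off

We use the following consequence of Moshkovitz and Raz (2010) combined with Samorodnitsky and Trevisan (2000); see Chalermsook et al. (2013, Section 4).

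**PCP theorem with near-linear length and few free bits.** *For every $\kappa>0$, there are constants $\omega\in\mathbb N$ and $\sigma\in(0,1)$ with $2\omega\le\sigma^{-\kappa}$, and a polynomial-time reduction with these properties. It maps a 3-CNF formula with $\nu$ clauses to a list of constraints on $O(\nu^{1+\kappa})$ Boolean variables. Each constraint accepts at most $\omega$ explicitly listed assignments to its variables. If the formula is satisfiable, some assignment satisfies at least half of the constraints. Otherwise, every assignment satisfies at most a fraction $\sigma$.*

*Proof of Theorem 3.* We may assume $\delta<1-\beta$. Choose a rational $a\in(\beta,\beta+\delta)$, and then a small rational $\kappa>0$ with

$$
(1-\kappa)^2a>(1+3\kappa)\beta,\qquad(1+\kappa)(2-\beta-\delta)<2-a. \tag{A.1}
$$

Apply the PCP reduction to a formula with $\nu$ clauses. For an integer $m$, put

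$$
b=\lceil m^{1-a}\rceil,\qquad T=\lfloor(1-\kappa)m/b\rfloor,\qquad h=\lceil\kappa b\rceil,\qquad r=\lceil\kappa m\rceil .
$$

Take $m=\Theta(\nu^{(1+\kappa)/(2-a)})$ large enough that there are at most $hr$ Boolean variables. Add unused variables to reach $hr$, and divide them into $h$ batches of size $r$.

*Random tests.* Generate a random conjunction of literals as follows. Choose a uniform constraint and a uniform index in $\{1,\ldots,\omega\}$, and take the conjunction specifying the accepted assignment with that index. If there is no such assignment, take $x_1\wedge\neg x_1$. An assignment satisfying a fraction $\varphi$ of the constraints satisfies this conjunction with probability $\varphi/\omega$.

Let $\ell$ be the least integer with $\sigma^\ell\binom mb\le1$. Independently for every $S\subseteq\{1,\ldots,m\}$, let $\Psi_S$ be the conjunction of $\ell$ independent conjunctions of this kind. For $|S|=(t-1)b$ with $1\le t\le T$, define

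$$
N(S,x)=\#\{S'\supset S:\ |S'|=tb,\ x\text{ satisfies }\Psi_{S'}\}.
$$

For fixed $S$ and $x$, this is a sum of independent indicators. The number of summands lies between $(\kappa m/b)^b$ and $\binom mb$.

If the formula is unsatisfiable, then $\mathbb EN(S,x)\le1$, so $\Pr\{N(S,x)\ge m^2\}\le1/(m^2)!$. There are at most $2^{m+hr}$ pairs $(S,x)$, and $hr=o(m^2)$. With probability $1-o(1)$, therefore,

$$
N(S,x)\le m^2\quad\text{for all }S\text{ and }x. \tag{A.2}
$$

If the formula is satisfiable, fix an assignment $x^*$ satisfying at least half of the constraints. Then $\mathbb EN(S,x^*)\ge\mu:=(\kappa m/b)^b(2\omega)^{-\ell}$. Since $(2\omega)^{-\ell}\ge\sigma^{\kappa\ell}$ and $\sigma^\ell\ge\sigma(em/b)^{-b}$,

$$
\log\mu\ge(1-\kappa)\,b\log(m/b)-O(b). \tag{A.3}
$$

In particular, $\mu\ge m^2$ for large $m$. A Chernoff bound and a union bound show that, with probability at least $1-2^me^{-\mu/8}=1-o(1)$,

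$$
N(S,x^*)\ge\mu/2\quad\text{for all }S. \tag{A.4}
$$

*The network.* The vertex set $V$ has three parts. There are $m$ *order vertices*, identified with $\{1,\ldots,m\}$. There are $2r$ *bit vertices* $u_{i,0},u_{i,1}$ for $i\le r$. Finally, there are $Th$ *checkers* $(t,j)$ for $t\le T$ and $j\le h$. Hence $|V|\le(1+3\kappa+o(1))m$. With $M=|V|!$, the nonzero local weights are as follows.

- A bit vertex gives weight one to the empty parent set.
- An order vertex gives weight $M^{|P|}$ to every set $P$ of checkers and other order vertices.
- Checker $(t,j)$ gives weight one to $S\cup\{u_{1,z_1},\ldots,u_{r,z_r}\}$ whenever $S$ is a set of $tb$ order vertices and assigning $z\in\{0,1\}^r$ to batch $j$ falsifies no literal of $\Psi_S$.

Call a skeleton *full* if every order vertex is adjacent to all other order vertices and all checkers. In a DAG of positive weight, exactly $h\sum_t tb$ edges point from order vertices to checkers. All remaining edges meeting order vertices point into order vertices. The DAG therefore has weight $M^K$ if its skeleton is full, where $K=\binom m2+mTh-h\sum_t tb$, and weight at most $M^{K-1}$ otherwise. Since there are at most $M$ acyclic orientations, a skeleton that is not full has $Z_G\le M^K$.

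Now fix a full skeleton of positive weight. Its edges between bit vertices and checkers determine, for each $t$, an assignment $x^{(t)}$ to all $hr$ variables. An acyclic orientation linearly orders the order vertices. In a positive-weight orientation, checker $(t,j)$ has $tb$ of them as parents and the rest as children. Acyclicity forces these parents to be the initial segment $S_t$ of length $tb$. All $h$ checkers with index $t$ have positive weight exactly when $x^{(t)}$ satisfies $\Psi_{S_t}$.

Conversely, each linear order passing these $T$ tests gives exactly one positive-weight orientation. It places the bit vertices first and inserts the checkers with index $t$ after position $tb$. Each chain of initial segments arises from $(b!)^T(m-Tb)!$ linear orders. With $\Lambda=M^K(b!)^T(m-Tb)!$, we obtain

$$
Z_G=\Lambda\cdot\#\{S_1\subset\cdots\subset S_T:\ |S_t|=tb\text{ and }x^{(t)}\text{ satisfies }\Psi_{S_t}\text{ for all }t\}. \tag{A.5}
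$$

*The gap.* Put $Y=\Lambda(\mu/2)^T$ and $Y'=\Lambda m^{2T}$, and count the chains in (A.5) one step at a time. Under (A.2), every skeleton has $Z_G\le Y'$. Under (A.4), the full skeleton encoding $x^{(t)}=x^*$ for every $t$ has $Z_G\ge Y$. Since $Tb=(1-\kappa-o(1))m$ and $T\le m^a$, inequality (A.3) gives

$$
\log(Y/Y')\ge\{(1-\kappa)^2a-o(1)\}\,m\log m .
$$

Both data sets used below have $p=|V|+O(\sqrt{|V|})$ variables. By the first inequality in (A.1), for large $\nu$,

$$
Y\ge4p^2(p!)^\beta\,Y'. \tag{A.6}
$$

*Deciding the formula.* Compute $Z$, and reject if $Z<Y$. For (a), use Proposition 1 to make the left side of (2) at most one, and run the assumed algorithm. Under (A.4), a correct output has tagged weight at least $(Y-1)/(p!)^\beta-1>Y'$. Under (A.2), no skeleton has tagged weight above $Y'$. Computing the tagged weight of the output decides between the cases.

For (b), apply Lemma 6, noting that the empty DAG has weight zero. Under (A.4) we have $C^*_\epsilon\le p^2$. Under (A.2), inequality (A.6) gives $C^*_\epsilon\ge2p^2(p!)^\beta$. Run the assumed algorithm for the time it would need if $C^*_\epsilon\le p^2$. Accept exactly when it returns a union of complexity at most $p^2(p!)^\beta$.

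Either procedure is correct with probability at least $2/3-o(1)$, which repetition amplifies. All other work takes time $2^{O(p)}$, and $2-\beta-\delta>1$. The second inequality in (A.1) bounds the total time by $2^{O(p^{2-\beta-\delta})}=2^{o(\nu)}$, contradicting randomized ETH. ∎

### A.3 Exact selection

We use two standard facts. First, ETH excludes time $O(2^{\delta_1\nu})$, for some $\delta_1>0$, for 3-coloring graphs with $\nu$ vertices and maximum degree four (see Cygan et al., 2017). Second, an acyclic orientation of a given graph is determined by its in-degrees. Indeed, if two orientations have the same in-degrees, the edges on which they differ have equal in- and out-degree at every vertex. A nonempty set of such edges contains a directed cycle.

*Proof of Theorem 4.* Let $X$ be an instance of this coloring problem, without isolated vertices.

*A consistency problem.* Form a bipartite graph whose left nodes are the vertices and edges of $X$. Its right nodes are the pairs $(e,a)$, where $e$ is an edge and $a$ is a color. Link $(e,a)$ to $e$ and to both endpoints of $e$. A left node permits three sets of links, namely all its links of any one color. A right node permits any single link. A set of links is permitted at every node exactly when it gives each edge and its two endpoints three different colors. Such a set exists if and only if $X$ is 3-colorable.

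There are at most $3\nu$ left nodes, of degree at most twelve, and at most $6\nu$ right nodes, of degree three. The permitted sets at any one node have a common size, which is at most four.

Fix an integer $g\ge1$. Greedily place the left nodes in groups of size at most $g$, separating nodes that share a neighbor. Each node has at most 24 conflicts, so $3\nu/g+25$ groups suffice. Then group the right nodes in the same way, separating nodes that have neighbors in a common left group. Each has at most $36g$ conflicts, so $6\nu/g+36g+1$ groups suffice.

At most one link now joins any two groups. Combining the permitted choices of its members gives each group a list of permitted neighbor sets, all of one size at most $4g$. The graph $X$ is 3-colorable exactly when some bipartite graph on the groups has every neighborhood in the corresponding list.

*The network.* Arrange the left groups, one spacer vertex, and the right groups in a sequence $v_1,\ldots,v_m$, so that $m\le9\nu/g+36g+27$. Give weight one to two types of parent set for $v_j$, omitting the nonexistent vertices $v_0$ and $v_{m+1}$.

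- A *forward* set consists of $v_{j-1}$ and, if $v_j$ is a right group, one member of its list.
- A *backward* set consists of $v_{j+1}$ and, if $v_j$ is a left group, one member of its list.

All other weights are zero. The type of a vertex determines its in-degree. The spacer ensures that an edge between a left and a right group never joins consecutive vertices.

A backward vertex immediately followed by a forward vertex creates a two-cycle. A positive-weight DAG therefore consists of $t$ forward vertices followed by $m-t$ backward vertices. Its skeleton and $t$ determine it, by the in-degree fact. If $0<t<m$, then $v_tv_{t+1}$ is the only consecutive pair absent from the skeleton, so the skeleton determines $t$.

It follows that $Z_G\in\{0,1,2\}$, and that $Z_G=2$ exactly when $G$ has both an all-forward and an all-backward orientation. The first requires all right neighborhoods to be permitted, and the second requires the same on the left. Conversely, a solution of the consistency problem, together with the path $v_1\cdots v_m$, has both orientations. Thus $Z_{\max}=2$ if $X$ is 3-colorable, and $Z_{\max}\le1$ otherwise.

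*Passing to data.* Apply Proposition 1 with $L=6\log p$. Call a vertex of a DAG *illegal* if its parent set has tagged weight zero. Fix a skeleton on all $p$ vertices, and count its acyclic orientations with exactly $j\ge1$ illegal vertices.

There are at most $p^{2j}$ choices of these vertices and their in-degrees. The other vertices $v_i$ form at most $j+1$ consecutive runs. Within a run, forward types precede backward types, giving at most $p$ patterns. Legal tags have in-degree zero. There are consequently at most $p^{3j+1}$ in-degree sequences, and at most that many orientations. Each has weight at most $p^{-6j}(1+p^{-6})^p$.

Summing over $j$ gives $O(p^{-2})$. Each orientation without illegal vertices has weight $1+O(p^{-5})$. Every rescaled BDeu regional constant is thus within $O(p^{-2})$ of its tagged value. If $X$ is 3-colorable and $p$ is large, a modal skeleton has tagged weight two and reveals a coloring.

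For (a), take $g=\lceil\sqrt\nu\rceil$ and $d=p-1$. Then $p=O(\sqrt\nu)$, $\log n=O(p)$, and the reduction takes time $2^{O(p)}$.

For (b), take $g=\lfloor(d-3)/4\rfloor$, so that all untagged parent sets have size at most $4g+1\le d-2$. Then $p\le50\nu/d$ for large $d$ and all sufficiently large $\nu$. Moreover, $\log n=O(d\log p)$ and the reduction takes polynomial time.

For (c), take the weights from (a), reject if $Z<2$, and otherwise apply Lemma 6(c) with $Y=2$ and $Y'=1$. Again $p=O(\sqrt\nu)$. Run the assumed algorithm up to its time bound, and accept if it returns a feasible union of complexity below $C_0$. To check this despite rounding, it suffices to test whether the union has mass at least $1-\epsilon-\zeta$ under the explicit distribution $\Pi_0$ in the proof of Lemma 6.

In each case, a sufficiently small absolute constant $\delta$ contradicts the coloring lower bound. ∎

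### A.4 Relaxed mass target

*Proof of Proposition 5.* We use heavy-prefix search, as in Goldreich and Levin (1989). For $C=1,2,\ldots$, expand the tree nodes of mass at least $\zeta/C$. There are at most $C/\zeta$ of them at each depth. Among the discovered skeletons, maximize mass subject to complexity at most $C$ by knapsack dynamic programming. Stop if that mass reaches $1-\epsilon-\zeta$.

An optimal union contains at most $C^*_\epsilon$ regions. When $C=C^*_\epsilon$, its undiscovered regions therefore have total mass at most $\zeta$, and the search stops no later than this value. ∎

## Appendix B. Supporting constructions

### B.1 Realizing local weights by BDeu data

The construction first writes the tagged weights as approximate increments of a set function. It then introduces weak interactions that offset the BDeu penalty by prescribed amounts. With three levels, the penalty for an interaction of order $t$ grows as $2^t$, which matches the largest possible growth of the Möbius coefficients.

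*Proof of Proposition 1.*

*A set function.* Call $(i,P)$ *legal* if $\bar w_i(P)>0$. Call $P$ its *bottom* and $P\cup\{i\}$ its *top*. A bottom is either empty, or has tag set $\tau_i$ and omits $i$. A top is either a single tag, or has tag set $\tau_i$ and contains $i$. Hence no set is both a bottom and a top, and each top belongs to exactly one legal pair.

Moreover, if $P$ is a bottom and $P\cup\{j\}$ is a top, then $(j,P)$ is legal. This is clear when $P$ is empty. Otherwise both sets have the same tag set $\tau_i$, which forces $j=i$.

Define $F=-3L$ on bottoms, $F=3L+\log\bar w_i(P)$ on the top of $(i,P)$, and $F=0$ elsewhere. Then $|F|\le4L$, and

$$
\exp\{F(P\cup\{i\})-F(P)-6L\}\;
\begin{cases}=\bar w_i(P),&(i,P)\text{ legal},\\ \le e^{-2L},&\text{otherwise}.\end{cases} \tag{B.1}
$$

*The observations.* Put $k=d+1$. Let $\Omega$ be a multiset in $\{-1,0,1\}^p$ whose projection on any $\min\{2k,p\}$ coordinates is uniform. The full cube is one choice. Another evaluates all polynomials of degree below $2k$ at $p$ distinct points of a field of size $3^j\in[p,3p)$, and applies a linear surjection onto $\mathbb F_3$ (Joffe, 1974). The smaller choice has $|\Omega|\le Q$. The number $Q$ also bounds $3^k$ and the size of $\mathcal U=\{U\subseteq\mathcal N:2\le|U|\le k\}$.

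Let $n$ be a multiple of $|\Omega|$ with $\log n=A(L+\log Q)+O(1)$, where the constant $A$ will be large. Write $x_U=\prod_{i\in U}x_i$. Include each $x\in\Omega$ with multiplicity

$$
\frac n{|\Omega|}\Bigl(1+\sum_{U\in\mathcal U}\theta_Ux_U\Bigr).
$$

The coefficients $\theta_U$ will be integer multiples of $|\Omega|/n$, with $|\theta_U|\le\bar\theta:=2\sqrt{Q\log n/n}$. For large $A$ we have $Q\bar\theta\le1/2$, so the multiplicities are positive integers summing to $n$.

Fix $S$ with $|S|\le k$. If $U\not\subseteq S$, then $x_U$ averages to zero over $\Omega$ conditionally on the coordinates in $S$. The marginal counts on $S$ are therefore

$$
n_y=n3^{-|S|}(1+u_y),\qquad u_y=\sum_{U\in\mathcal U,\ U\subseteq S}\theta_Uy_U .
$$

Over $y\in\{-1,0,1\}^S$, the numbers $u_y$ have mean zero and mean square $\sum_{U\subseteq S}(2/3)^{|U|}\theta_U^2$.

Let $\Phi_j$ be the value of $\log f(S)$ when $|S|=j$ and all $u_y$ vanish. Expand each log-gamma term in (1) to second order, using $(\log\Gamma)''(z)=z^{-1}\{1+O(z^{-1})\}$. The linear terms cancel. The quadratic term is at most $2Q^2\log n$ and has relative error $O(Q\bar\theta+Q/n)$. Thus

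$$
\log f(S)=\Phi_{|S|}+\sum_{U\in\mathcal U,\ U\subseteq S}\frac n2\Bigl(\frac23\Bigr)^{|U|}\theta_U^2+O(Q^4n^{-1/3}). \tag{B.2}
$$

*The penalty.* By definition,

$$
\Phi_j=\log\Gamma(\eta)-\log\Gamma(n+\eta)+3^j\log\Gamma\{(n+\eta)3^{-j}\}-3^j\log\Gamma(\eta3^{-j}).
$$

Apply Stirling's formula to the third term, whose total remainder is $O(9^j/n)=O(1)$. For the fourth, use $\Gamma(z)=\Gamma(1+z)/z$ and $3^j\log\Gamma(1+\eta3^{-j})=O(1)$. This gives

$$
\Phi_j=a_0+a_1j-\tfrac12\,3^j\{\log(n+\eta)+j\log3-\log(2\pi\eta^2)\}+O(1) \tag{B.3}
$$

uniformly in $j\le k$, where $a_0$ and $a_1$ do not depend on $j$.

*Choosing the interactions.* Define

$$
H(S)=F(S)-\Phi_{|S|}-\binom{|S|}2\log\lambda,\qquad
\widehat H(U)=\sum_{S\subseteq U}(-1)^{|U\setminus S|}H(S).
$$

For $t=|U|\ge2$, this transform annihilates affine functions of $|S|$. It maps $3^{|S|}$ to $2^t$ and $|S|3^{|S|}$ to $3t2^{t-1}$, and it enlarges a uniform bound by at most $2^t$. By (B.3),

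$$
\widehat H(U)=2^{t-1}\{\log n+O(L+k)\}\in[0,\,2^t\log n]
$$

for large $A$, because $k\le\log Q$. The equation $(n/2)(2/3)^t\theta^2=\widehat H(U)$ therefore has a solution in $[0,\bar\theta/\sqrt2]$. Let $\theta_U$ be a multiple of $|\Omega|/n$ within $|\Omega|/n$ of this solution. Then $|\theta_U|\le\bar\theta$, and rounding changes the left side by at most $Q\bar\theta$.

Substitution in (B.2), followed by Möbius inversion, yields

$$
\log f(S)+\binom{|S|}2\log\lambda=F(S)-\widehat H(\varnothing)-\sum_{i\in S}\widehat H(\{i\})+O(Q^4n^{-1/3}).
$$

Choose $A$ so that the error is at most $e^{-2L}/4$. The increment of the left side from $P$ to $P\cup\{i\}$ is the logarithm of the BDeu weight (1). Multiply that weight by $\exp\{\widehat H(\{i\})-6L\}$. The result equals the left side of (B.1) up to a factor $\exp(\pm e^{-2L}/2)$, which proves (a).

The construction uses $Q^{O(1)}$ evaluations of elementary and log-gamma functions, each to $O(\log n)$ bits. This proves (b). ∎

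### B.2 From the modal skeleton to a mass target

The remaining construction adds one heavy skeleton that falls just short of the mass target. The deficit can be covered by one further skeleton only if the original $Z_{\max}$ is large.

**Lemma 6 (Transfer to Problem (P)).** *Suppose (i) the local weights on $V$ and the numbers $Y\ge2Y'>0$ are rationals of polynomial bit length; and (ii) $Z\ge Y$ and the empty DAG has weight zero. In time $2^{O(|V|)}$, one can construct a BDeu instance with $p=|V|+O(\sqrt{|V|})$ and $\log n=p^{O(1)}$ satisfying (a) and (b).*

*(a) If the original $Z_{\max}\ge Y$, then some union of two regions is feasible, so $C^*_\epsilon\le p^2$.*

*(b) If the original $Z_{\max}\le Y'$, then $C^*_\epsilon\ge Y/(2Y')$.*

*(c) With $p=O(|V|)$ instead, one can also supply a number $C_0$ such that $C^*_\epsilon<C_0$ in case (a) and $C^*_\epsilon\ge C_0$ in case (b).*

*Proof.* Choose a constant $t$ with $(1-\epsilon)2^t\ge2$, and fix $u\in V$. Add $t$ vertices, each with weight one on the parent sets $\varnothing$ and $\{u\}$, and never allowed as parents. This multiplies $Z$ by $2^t$ and preserves $Z_{\max}$. Keep the notation $V$ and $Z$ for the enlarged system, and set

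$$
W=\frac{(1-\epsilon)Z-3Y/4}{\epsilon}\ge Y,\qquad\text{so that}\qquad(1-\epsilon)(W+Z)=W+\tfrac34Y .
$$

Add one more vertex $o$. For a small $\xi>0$, define the nonzero weights by

$$
w'_i(P\cup\{o\})=w_i(P),\quad w'_i(\varnothing)=\xi\quad(i\in V),\qquad
w'_o(\varnothing)=1,\quad w'_o(V)=W\xi^{-|V|}.
$$

If $o$ has parent set $V$, acyclicity forces all other parent sets to be empty. This gives one star of weight $W$. The DAGs in which $o$ is a parent of every other vertex are copies of the original DAGs, with total weight $Z$. By (ii), no positive-weight copy has the star as its skeleton. Every remaining DAG has a factor $\xi$.

Let $\Pi_0$ be the normalized distribution on the star and the copies, and put $\zeta=Y/\{8(W+Z)\}$. Some $\xi$ of polynomial bit length brings the posterior of $w'$ within total-variation distance $\zeta/2$ of $\Pi_0$. Rescale each vertex so that its smallest nonzero weight is one. Proposition 1 and (2) then give a BDeu posterior within distance $\zeta$ of the tagged version of $\Pi_0$.

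In case (a), the star and the best copied skeleton have $\Pi_0$-mass at least $(W+Y)/(W+Z)=1-\epsilon+2\zeta$. Their union is therefore feasible.

In case (b), a feasible union has $\Pi_0$-mass at least $1-\epsilon-\zeta$, which corresponds to weight $W+5Y/8$. If it contains $k$ skeletons of positive $\Pi_0$-mass, its weight is at most $W+(k-1)Y'$. Hence

$$
k\ge1+\frac{5Y}{8Y'} .
$$

This proves (b) and also gives $k\ge3$.

For (c), let $p_1$ be the number of vertices before tagging. Adjoin $2p_1$ further vertices whose only positive-weight configuration is one transitive tournament, and then pass to data as above. Let $E$ be one plus the number of tournament and tag edges. Every skeleton of positive $\Pi_0$-mass has complexity between $E$ and $E+\binom{p_1}2$, and $E>\binom{2p_1}2>2\binom{p_1}2$. Two such skeletons have total complexity below $3E$, whereas three have total complexity at least $3E$. Take $C_0=3E$. ∎
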